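# A spectral goodness-of-fit test for stochastic block models without exact recovery: sharp thresholds for misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cubic spectral test for the stochastic block model is computed from estimated labels, and its known null theory requires all labels to be correct. We remove this requirement and determine how many labels may be wrong. The errors may depend on the network in any way. In dense networks with $K=o(n)$ communities of arbitrary sizes, the $N(0,1)$ limit survives $o(n^{1/4})$ errors. This bound is sharp, and more errors are allowed when the signal is weak. For fixed $K$ and degrees of order $d\ge\log n$, the threshold is $\min\{d^{3/2},n^{1/2},nd^{-3/4}\}$ up to logarithms. Pooling the variances raises it to the sharp order $nd^{-3/4}$ for every $d\to\infty$. Spectral clustering then gives a calibrated test even where exact recovery is impossible.

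## 1. Introduction

The stochastic block model (SBM) [9] is the standard description of a network whose nodes fall into groups. A label vector $g\in[K]^n$ splits the nodes into communities $V_1,\dots,V_K$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means
$$P_{ij}=B_{g_ig_j},$$
where $B$ is a symmetric $K\times K$ matrix.

Most clustering methods take $K$ as an input, so one needs a way to test a proposed value. Bickel and Sarkar [2] and Lei [15] used extreme eigenvalues of a standardized adjacency matrix. Dong et al. [6] used the trace of its cube to test $K=1$. Wu and Hu [18] extended that test to general $K$. Their main theorem gives a standard normal limit for dense networks with $K=o(\sqrt n)$ balanced communities, provided that the estimated labels are all correct with probability tending to one.

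Later work keeps this strong consistency assumption. Hu, Chen and Zhu [10] give a full treatment of the error from estimating $B$, with perturbation bounds for $K=o(\sqrt n)$. He, Hu and Bai [8] add longer cycles, for $K=O(\sqrt n/\log n)$. Jin et al. [12] treat sparse networks by self-normalized cycle counts, and handle the block labels through exact recovery. For a quadrilateral statistic, Jin et al. [11] remark that normality persists when a small fraction of nodes is misclassified, but their theorem concerns the exact recovery regime. The rank test of [19] avoids labels, under the condition $n^{1/3}\max P_{ij}/K^2\to\infty$.

Exact recovery is impossible when the signal-to-noise ratio is $o(\log n)$ [17]. Moreover, the misclassified nodes are selected by the same edges that enter the test. We therefore control the statistic simultaneously over all label vectors near $g$, and we find how large this neighbourhood can be.

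Section 2 states the limit theorems and the testing algorithm. Section 3 shows that the thresholds are attained. Section 4 contains the proofs, and Section 5 concludes.

## 2. Main results

### 2.1. The linear spectral statistic with inexact labels

The problem is to test $H_0:K=K_0$ against $H_1:K>K_0$. We work under $H_0$, and $g$, $B$ and $K$ may depend on $n$. All $n\times n$ matrices defined entrywise, including $P$, are symmetric with zero diagonal.

A label vector $h\in[K]^n$ divides the unordered pairs $ij$ of distinct nodes into *cells* according to $\{h_i,h_j\}$. Let $\hat B^h_{ab}$ be the edge density in cell $\{a,b\}$, and put $\hat P^h_{ij}=\hat B^h_{h_ih_j}$. With $\sigma(p)=\sqrt{p(1-p)}$ and $0/0=0$, define
$$X^h_{ij}=\frac{A_{ij}-\hat P^h_{ij}}{\sigma(\hat P^h_{ij})},\qquad Y_{ij}=\frac{A_{ij}-P_{ij}}{\sigma(P_{ij})},\qquad \hat T(h)=\frac{\operatorname{tr}(X^h)^3}{\sqrt{6n^3}},\qquad T=\frac{\operatorname{tr}Y^3}{\sqrt{6n^3}}.$$
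Powers are taken before traces. The statistic of [18] is $\hat T(\hat g)$, and $T$ is its oracle version.

Let $\mathcal H_m$ be the set of label vectors that differ from $g$ at no more than $m$ nodes. Let $\operatorname{err}(\hat g)$ be the number of nodes misclassified by $\hat g$, minimized over renamings of the labels. Renaming does not affect our statistics. Write
$$\rho=\max B_{ab},\qquad d=n\rho,\qquad \delta=\max B_{ab}-\min B_{ab},\qquad R=\min\{n,\ n\delta^2/\rho+K^2\},$$
and put $\epsilon=m/n$ and $L=\log(eK/\epsilon)$.

**Theorem 1.** *Suppose that all entries of $B$ lie in $[c_0,1-c_0]$ for a constant $c_0>0$. There is $C=C(c_0)$ such that, for all community sizes, all $K\le n$ and all $1\le m\le n$,*
$$E\max_{h\in\mathcal H_m}|\hat T(h)-T|\le C\Big\{\frac Kn+\epsilon^2R^{3/2}+L^C\epsilon^{1/2}(1+\epsilon R)\Big\}.\tag{1}$$
*Consequently, if $K=o(n)$ and $\operatorname{err}(\hat g)=o_p(nR^{-3/4})$, then $\hat T(\hat g)\xrightarrow{d}N(0,1)$.*

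**Remark 1.** Theorem 2 of [18] is the special case with balanced communities, $K=o(\sqrt n)$ and $\operatorname{err}(\hat g)=o_p(1)$. Since $R\le n$, Theorem 1 always permits $o_p(n^{1/4})$ errors. No sample splitting and no other property of $\hat g$ is needed.

For sparse networks we use two assumptions.

**Assumption 1.** $c_0\rho\le B_{ab}\le1-c_0$ for all $a,b$, and $d\to\infty$.

**Assumption 2.** $K$ is fixed, and every community has at least $c_0n$ nodes.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $d\ge\log n$, and put*
$$m_*=\min\{d^{3/2},\ n^{1/2},\ nd^{-3/4}\}.$$
*If $\operatorname{err}(\hat g)=o_p(m_*/\log^2n)$, then $\hat T(\hat g)\xrightarrow{d}N(0,1)$.*

The first two terms in $m_*$ arise because relabelling a node changes the variance weights of the triangles through it. They disappear if the variances are pooled. Put $\hat\Omega^h_{ij}=\sigma^2(\hat P^h_{ij})$ and
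$$\hat U(h)=\frac{\operatorname{tr}(A-\hat P^h)^3}{\sqrt{6\operatorname{tr}(\hat\Omega^h)^3}}.$$
Let $U$ be the same expression with $P$ in place of $\hat P^h$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $\operatorname{err}(\hat g)=o_p(nR^{-3/4})$, then $\hat U(\hat g)\xrightarrow{d}N(0,1)$. In particular, $o_p(nd^{-3/4})$ errors are always allowed.*

**Remark 2.** The numerator of $\hat U$ is a signed triangle count [4], and up to the choice of variance estimate $\hat U$ is the statistic of [12]. The new content of Theorem 3 is its tolerance to label errors.

### 2.2. Hypothesis testing algorithm

**Algorithm 1.** The input is $A$, $K_0$ and a level $\alpha_0$.

1. Let $\bar d$ be the average degree. Form $A'$ by deleting all edges at the $\lfloor n/\bar d^{\,2}\rfloor$ nodes of largest degree.
2. Take the $K_0$ eigenvectors of $A'$ with the largest absolute eigenvalues. Cluster their rows by constant-factor approximate $K_0$-means to obtain $\hat g$.
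3. Compute $\hat U(\hat g)$ from $A$. Reject if its modulus exceeds the $1-\alpha_0/2$ quantile of $N(0,1)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that the smallest singular value of $B$ is at least $c_0\delta$ and that $n\delta^2/\rho\to\infty$. Then the size of Algorithm 1 tends to $\alpha_0$. If $\rho$ is bounded away from zero, $\hat T$ may replace $\hat U$.*

Both the degree and the signal-to-noise ratio $n\delta^2/\rho$ may diverge arbitrarily slowly. If $\hat K$ is the first of $K_0=1,2,\dots$ that is not rejected, then $\limsup\Pr(\hat K>K)\le\alpha_0$.

## 3. The two-community example

Take two communities of size $n/2$, with $B_{11}=B_{22}=\rho$ and $B_{12}=\rho-\delta$. Write $\sigma_1=\sigma(\rho)$ and $\sigma_2=\sigma(\rho-\delta)$.

**Theorem 4.** *Let this model satisfy Assumption 1.*

*(a) Suppose that $R\to\infty$, $\liminf\epsilon R^{3/4}>0$ and $\epsilon R^{1/2}\to0$. Let $h$ change the labels of $m/2$ fixed nodes in each community. Then*
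$$\hat T(h)=T+(1+o_p(1))\,\frac{\sqrt6}{4}\Big(\frac1{\sigma_1^{3}}+\frac3{\sigma_1\sigma_2^{2}}\Big)\epsilon^2n^{3/2}\delta^3,$$
$$\hat U(h)=U+(1+o_p(1))\,\frac{2\sqrt6}{(\sigma_1^6+3\sigma_1^2\sigma_2^4)^{1/2}}\,\epsilon^2n^{3/2}\delta^3 .$$
*Both shifts have exact order $\epsilon^2R^{3/2}$.*

*(b) Suppose that $\delta\ge c_0\rho$, $d\ge\log n$ and $m/m_*\to\infty$. Then there is a random $\hat g\in\mathcal H_m$ for which $\hat T(\hat g)$ is not tight.*

By (a), $o_p$ cannot be replaced by $O_p$ in Theorems 1 and 3. By (b), Theorem 2 is optimal up to the factor $\log^2n$. The labels in (b) are chosen using both $A$ and $g$, so optimality refers to guarantees based on the number of errors.

## 4. Technical proofs

Constants $C,c>0$ depend only on $c_0$, and also on $K$ under Assumption 2. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\circ$ for the entrywise product. Put $W=A-P$.

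A triangle $t$ is the set of three pairs on three nodes. For a symmetric matrix $Z$ with zero diagonal, put $Z_t=\prod_{e\in t}Z_e$, so that $\operatorname{tr}Z^3=6\sum_tZ_t$. A cell $\alpha$ has $N_\alpha$ pairs. A nonempty cell formed by classes of sizes $x$ and $y$, possibly the same class, has $N_\alpha\ge xy/4$.

### 4.1. Auxiliary results

**Lemma 1.** *Under Assumption 1, $T$ and $U$ converge in distribution to $N(0,1)$.*

*Proof.* By de Jong's theorem [5], a normalized homogeneous multilinear form of fixed degree in independent centred variables is asymptotically normal if its fourth moment tends to 3 and the largest share of variance involving one variable tends to 0.

Take $Z=Y$ or $Z=W/\sqrt\rho$. The variance $s^2$ of $\sum_tZ_t$ has order $n^3$, and the terms containing a given pair contribute $O(n)$. Four triangles cover each of their pairs at least twice only if they coincide in pairs or are the faces of a tetrahedron. Since $EZ_e^4\le C/\rho$, the fourth moment is
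$$3s^4+O(n^3\rho^{-3}+n^4\rho^{-1})=(3+o(1))s^4.\qquad\square$$

**Lemma 2.** *For $u\in\mathbb R^N$ put $|u|_*=N^{-1/2}\max\{\|u\|,|\sum_eu_e|\}$. Let $\pi$ be a uniform permutation of $[N]$. Suppose that among $e_1,\dots,e_k$, $k\le6$, no value occurs more than twice and $l$ values occur once. Then*
$$\Big|E\prod_{j}u^{(j)}_{\pi(e_j)}\Big|\le CN^{-l/2}\prod_j|u^{(j)}|_*.$$

*Proof.* There are $v=(k+l)/2$ distinct values, so the expectation is an average over at least $cN^v$ injective maps. By inclusion–exclusion, the sum over these maps is a bounded linear combination of products $\prod_I\sum_e\prod_{j\in I}u^{(j)}_e$, where $I$ runs over the blocks of a partition of $[k]$. Each such product is at most $N^{k/2}\prod_j|u^{(j)}|_*$ in modulus. $\square$

**Lemma 3.** *In the setting of Theorem 1, $E(\hat T(g)-T)^2\le CK^2/n^2$.*

*Proof.* Write $X=X^g$. The type $\tau$ of a triangle is the multiset of its labels. Put $\Sigma_\tau=\sum_{t\text{ of type }\tau}(X_t-Y_t)$. Different cells are independent, and within a cell $X$ is exchangeable with sum zero.

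If $\tau$ is not of the form $aaa$, integrating $\Sigma_\tau$ over any one of its cells gives zero. The only nontrivial case is cell $ab$ in type $aab$. There $E[X_{ik}X_{jk}]$ is the same for all distinct $i,j\in V_a$ and $k\in V_b$, while $X$ sums to zero on cell $aa$. Distinct types involve distinct sets of cells, so the $\Sigma_\tau$ are uncorrelated. Lemma 2 also gives $|E\Sigma_{aaa}|\le C$.

Let $N_e$ be the size of the cell of $e$. In each cell $|X|_*\le1$, and $|Y|_*$ has bounded moments. For $t\ne t'$ of the same type, Lemma 2, applied given the cell counts, yields
$$|E(X_t-Y_t)(X_{t'}-Y_{t'})|\le C\prod_{e\in t\setminus t'}N_e^{-1}.$$
Let the three communities have sizes $x,y,z$. For fixed $t$, the triangles sharing its first pair contribute at most $Cz/(xz\cdot yz)$, and likewise for the other two pairs. Those sharing no pair contribute at most $Cxyz/(xyz)^2$. Hence the terms $t\ne t'$ total $O(1)$ for each type.

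Finally, $|X_e|\le\sqrt{N_e}$. Also $|X_e-Y_e|\le C|\hat P^g_e-P_e|$ outside an event of probability $2e^{-cN_e}$. Thus $\|X_e-Y_e\|_6\le CN_e^{-1/2}$, and Hölder's inequality gives
$$\sum_tE(X_t-Y_t)^2\le Cn\sum_eN_e^{-1}\le CnK^2.$$
Altogether $E(\sum_\tau\Sigma_\tau)^2\le C(nK^2+K^3)$. $\square$

**Lemma 4** ([1, 3, 7]). *Let a finite index set be split into classes $\gamma$ of sizes $N_\gamma$. Let $A$ arise from a fixed array by independent uniform permutations within the classes, and let $A^{ee'}$ be $A$ with two entries exchanged. Put*
$$\Gamma(\varphi)=\sum_\gamma N_\gamma^{-1}\sum_{e,e'\in\gamma}\big(\varphi(A)-\varphi(A^{ee'})\big)_+^2 .$$
*Then $\|(\varphi-E\varphi)_+\|_r\le C\sqrt r\,\|\Gamma(\varphi)^{1/2}\|_r$ for all $r\ge2$, with $C$ universal.*

Indeed, random transpositions of $N$ items, each at rate $1/N$, satisfy a modified log-Sobolev inequality with a universal constant [3, 7]. That inequality tensorizes, and it implies the moment bound by Theorem 2.1 and Proposition 3.1 of [1].

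For a cell $\alpha$ of a label vector $f$, let $\hat p$ and $\bar p$ be the averages of $A$ and $P$ on $\alpha$, and put $z_\alpha=\sqrt{N_\alpha}(\hat p-\bar p)$. For $e\in\alpha$ put $\theta^f_e=1/\sigma(\hat p)$, with $\theta_e^f=0$ if $\sigma(\hat p)=0$. Note that $(\theta_e^f)^2\le2N_\alpha$.

**Lemma 5.** *In the setting of Theorem 1, let $f$ be deterministic and $X=X^f$.*

1. *$\sum_{e\in\alpha}\big(X_e-(A_e-\bar p)/\sigma(\bar p)\big)^2\le Cz_\alpha^2$.*
2. *$|EX_e|\le C\delta$, and $EX^g=0$.*
3. *If $Q$ is a deterministic orthogonal projection of rank $k$ and $r\ge2$, then $\big\|\,\|Q(X-EX)Q\|\,\big\|_r\le C\sqrt{k+r}$.*

*Proof.* On $\alpha$ we have $A_e-\bar p=\sigma(\hat p)X_e+\hat p-\bar p$. Part 1 follows from $\sum_\alpha X_e^2\le N_\alpha$ and $|\sigma(\hat p)-\sigma(\bar p)|\le|\hat p-\bar p|/\sigma(\bar p)$.

For part 2, write $\theta=\theta^f_e$. Hoeffding's inequality and $\theta^2\le2N_\alpha$ give $E\theta\le C$. Now $X_e=\theta N_\alpha^{-1}\sum_{e'\in\alpha}(A_e-A_{e'})$. Since $\theta$ depends only on the cell count, for $e'\neq e$ we have
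$$E[\theta(A_e-A_{e'})]=(P_e-P_{e'})E[\theta\mid A_e\ne A_{e'}].$$
The conditioning event has probability at least $c_0$, which proves part 2.

By part 1, $\sum_\alpha u_eX_e$ equals a constant plus $\sum_\alpha u_eW_e/\sigma(\bar p)+O(\|u\||z_\alpha|)$. After centring it is therefore sub-Gaussian with norm at most $C\|u\|$. The cells are independent, so $x^\top(X-EX)x$ has bounded sub-Gaussian norm for each unit vector $x$. A $1/4$-net with at most $9^k$ points gives part 3. $\square$

### 4.2. Proof of Theorem 1

Fix $h\in\mathcal H_m$. Put $F=\operatorname{tr}(X^h)^3-\operatorname{tr}(X^g)^3$ and $q=2mL$. We shall prove
$$\|F\|_q\le C\delta m^2R+CL^C\sqrt m\,(n+mR).\tag{2}$$
Since $|\mathcal H_m|\le\binom nmK^m\le e^{mL}$, we have $E\max_h|F|\le e^{1/2}\max_h\|F\|_q$. Together with $\delta\sqrt n\le\sqrt R$ and Lemma 3, this gives (1).

For the limit theorem, choose a deterministic $m\ge1$ with $\epsilon R^{3/4}\to0$ and $\Pr(\operatorname{err}(\hat g)\le m)\to1$. Eventually $K\le R\le\epsilon^{-4/3}$. Hence $L=O(\log(1/\epsilon))$ and $\epsilon^{3/2}R\le\epsilon^{1/6}$, so (1) tends to zero and Lemma 1 applies.

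To prove (2), write $\xi\prec a$ if $\|\xi\|_{kq}\le C_kL^{C_k}a$ for every fixed $k\ge1$. This relation is preserved by sums, products and conditional expectations. Below, $f$ stands for either $g$ or $h$.

**Step 1: the common refinement.** Let $S=\{i:h_i\ne g_i\}$. Call the classes of the map $i\mapsto(g_i,h_i)$ *atoms*, and call their cells *fine cells*. The number of atoms satisfies $K'\le\min(n,K^2)\le R$.

Let $J$ be the set of nodes whose true label lies in $\{g_i,h_i:i\in S\}$. It is a union of $f$-communities for both choices of $f$, and it contains at most $3m$ atoms. Let $\mathcal J$ be the set of pairs meeting $J$. Outside $\mathcal J$, the $g$-cells, the $h$-cells and the fine cells coincide. Put
$$\Xi=\delta^2mn+\sum_{\text{fine }\gamma\subset\mathcal J}z_\gamma^2 .$$
The sum has at most $3mR$ independent, uniformly subexponential terms, so
$$\|\Xi\|_r\le C(mR+r),\qquad \Xi\prec mR.\tag{3}$$

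For an $f$-cell $\alpha$, Cauchy–Schwarz gives $z_\alpha^2\le\sum_{\gamma\subset\alpha}z_\gamma^2$. Moreover $P_{ij}=B_{f_if_j}$ unless $ij$ meets $S$. Hence the squared deviations of $P$ from its $f$-cell averages sum to at most $\delta^2mn$. Lemma 5(1) now gives
$$\sum_{e\in\mathcal J}(X^f_e-Y_e)^2\le C\Xi,\qquad \|X^h-X^g\|_F^2\le C\Xi.\tag{4}$$

**Step 2: conditioning.** Let $\Theta^2=C_1L$ with $C_1$ large. Call an $f$-cell *bad* if $\theta^f>\Theta$ on it. This requires $N_\alpha>\Theta^2/2$ and $|\hat p-\bar p|\ge c_0/2$, so it has probability at most $2e^{-c_0^2N_\alpha/2}$. By independence, the total size $\beta_f$ of the bad $f$-cells satisfies
$$Ee^{c_0^2\beta_f/4}\le\exp\big(2K^2e^{-c_0^2\Theta^2/8}\big)\le e^2 .$$
Let $\mathcal B$ be the union of the bad $g$-cells and the bad $h$-cells, and put $\omega=\Theta(1+|\mathcal B|^{1/2})$. Then $\omega\prec\sqrt m$. The squares of $X^f$ on a bad $f$-cell sum to the size of that cell, and $|X^f_e|\le\Theta$ elsewhere. Thus
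$$\sum_{e\in\mathcal B}(X^f_e)^2\le\omega^2,\qquad\max_e|X^f_e|\le\omega.$$

As in exact tests for block models [13], we condition on edge counts. Let $\mathcal F$ be generated by the counts in all fine cells and by the entries $A_e$, $e\in\mathcal B$. Write $E_{\mathcal F}$ for conditional expectation. Since $P$ is constant on fine cells, given $\mathcal F$ the remaining fine cells are independently and uniformly permuted.

Let $M^f$ be the fine-cell average of $X^f$. Write
$$X^f=M^f+G^f+Z^f,$$
where $G^f$ and $Z^f$ are the parts of $X^f-M^f$ on and off $\mathcal B$. The matrices $\theta^f$, $M^f$ and $G^f$ are $\mathcal F$-measurable, and $M^f$ vanishes outside $\mathcal J$. Averaging is a contraction, so (4) gives
$$\|M^f\|_F^2\le C\Xi,\qquad\|G^f\|_F\le2\omega,\qquad|Z^f_e|\le\Theta,\qquad E_{\mathcal F}Z^f=0.\tag{5}$$

For distinct $j,k$ in one atom of size $\nu$, put $\lambda_{jk}=K'/\nu$. Put $\lambda_{jk}=0$ otherwise. The pairs $ij$ and $ik$ share a fine cell $\gamma(ij)$ exactly when $j$ and $k$ share an atom, and in that case
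$$\sum_{i\ne j,k}N_{\gamma(ij)}^{-1}\le4\lambda_{jk}.\tag{6}$$

**Step 3: the conditional mean.** Drop the superscript $f$. A triangle not contained in one atom has a pair that is alone in its fine cell. Lemma 2 and (6) therefore give
$$|E_{\mathcal F}(Z^2)_{jk}|\le C\Theta^2\lambda_{jk}\quad(j\ne k),\qquad|E_{\mathcal F}\operatorname{tr}Z^3|\le C\Theta^3K'.\tag{7}$$
Expanding the cube, we obtain
$$|E_{\mathcal F}\operatorname{tr}X^3-\operatorname{tr}M^3|\le3\|G\|_F(\|M\|_F+\|G\|_F)^2+C\Theta^2\sum_{j,k}\lambda_{jk}(|M_{jk}|+|G_{jk}|)+C\Theta^3K'.\tag{8}$$

Let $x$ be the value of $M$ inside an atom of size $\nu\ge2$. Always $(\nu-1)|x|\le\omega\nu$. An atom outside $S$ is an $f$-community with some number $s$ of nodes of $S$ removed. Since $X$ sums to zero on that community, $\nu(\nu-1)|x|\le\omega(2s\nu+s^2)$. The two bounds together give $(\nu-1)|x|\le3\omega s$. Summing over all atoms,
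$$\sum\lambda_{jk}|M_{jk}|\le4K'\omega m.$$
Also $\sum\lambda_{jk}|G_{jk}|\le CK'\omega^2$ by Cauchy–Schwarz. So the right side of (8) is $\prec m^{3/2}R$.

It remains to bound $\operatorname{tr}M^3$. Let $\Pi$ and $\Pi'$ project onto the vectors that are constant on $f$-communities and on atoms, respectively. Then $Q=\Pi'-\Pi$ is a projection of rank at most $m$. The matrix $M$ commutes with $\Pi'$, and it acts as $-x$ on zero-sum vectors supported in an atom. Hence $M'=\Pi'M\Pi'=\Pi'X\Pi'$ satisfies
$$|\operatorname{tr}M^3-\operatorname{tr}M'^3|\le\omega\|M\|_F^2\prec m^{3/2}R.$$
The residuals sum to zero on every $f$-cell, so $\Pi X\Pi=0$. It follows that
$$|\operatorname{tr}M'^3|=\big|\operatorname{tr}(QXQ)^3+3\operatorname{tr}(QXQ\cdot QX\Pi XQ)\big|\le\tfrac32\|QXQ\|\,\|M\|_F^2 .$$

A unit vector $v$ in the range of $Q$ sums to zero on each $f$-community and is constant on the part of that community outside $S$. Therefore
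$$\sum_i|v_i|\le2\sum_{i\in S}|v_i|\le2\sqrt m.$$
Lemma 5(2) gives $\|Q(EX)Q\|\le C\delta m$. By Lemma 5(3), (3) and (5),
$$\|\operatorname{tr}M'^3\|_q\le C(\delta m+\sqrt q)(mR+q).$$
Since $\delta\sqrt m\le\sqrt R$, applying these bounds to both $g$ and $h$ yields
$$\|E_{\mathcal F}F\|_q\le C\delta m^2R+CL^Cm^{3/2}R.\tag{9}$$

**Step 4: the fluctuation.** We apply Lemma 4 given $\mathcal F$. Exchanging $e$ and $e'$ in a fine cell outside $\mathcal B$ changes $X^f$ by $(A_{e'}-A_e)\theta^f_eD$. Here $D$ is the symmetric matrix with entries $1$ at $e$ and $-1$ at $e'$. We have $\operatorname{tr}D^3=0$. The matrix $D^2$ is diagonal unless $e=ij$ and $e'=ik$, in which case it also has entries $-1$ at $jk$.

Suppose that every such exchange decreases $\varphi$ by at most
$$|\Psi_e|+|\Psi_{e'}|+|\Lambda_{jk}|\,1\{e=ij,\ e'=ik\},$$
where $\Psi$ and $\Lambda$ may depend on $A$. Then (6) gives
$$\Gamma(\varphi)\le C\sum_{e\notin\mathcal B}\Psi_e^2+C\sum_{j,k}\lambda_{jk}\Lambda_{jk}^2.\tag{10}$$

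Put $H^f=(X^f)^2$, and let $\Lambda$ be symmetric with zero diagonal. For $\varphi=\pm\operatorname{tr}(\Lambda H^g)$, the two matrices in (10) may be taken to be $2\Theta(\Lambda X^g+X^g\Lambda)$ and $2\Theta^2\Lambda$. Hence
$$\Gamma(\varphi)\le\chi\|\Lambda\|_F^2,\qquad\chi=C\Theta^4(\|X^g\|^2+n)\prec n,\tag{11}$$
where we used Lemma 5(3) with $Q=I$.

Let $\Phi_e=(\theta^h_e-\theta^g_e)1\{e\notin\mathcal B\}$. This matrix is bounded by $\Theta$ and vanishes outside $\mathcal J$. On an $f$-cell that is not bad, $|\theta^f_e-1/\sigma(\bar p)|\le C\Theta|\hat p-\bar p|$, including when $\theta_e^f=0$. The argument for (4) thus gives $\|\Phi\|_F^2\le C\Theta^2\Xi$. We claim that
$$\Upsilon:=\|\Phi\circ H^g\|_F\prec n+mR.\tag{12}$$

First, $\Upsilon$ is the maximum of $\operatorname{tr}((\Phi\circ\Lambda)H^g)$ over symmetric $\Lambda$ with $\|\Lambda\|_F\le1$. Applying (11) to a maximizer gives $\Gamma(\Upsilon)\le\Theta^2\chi$. Lemma 4 then gives $(\Upsilon-E_{\mathcal F}\Upsilon)_+\prec\sqrt{mn}$.

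Second, (11) and Lemma 4 with $r=2$ bound the conditional variance of each off-diagonal entry of $H^g$ by $CE_{\mathcal F}\chi$. Also $E_{\mathcal F}H^g=(M^g+G^g)^2+E_{\mathcal F}(Z^g)^2$. Using (7) and $\sum_{j,k\in J}\lambda_{jk}^2\le3mK'^2$, we get
$$E_{\mathcal F}\Upsilon^2\le C\|\Phi\|_F^2E_{\mathcal F}\chi+C\Theta^2\|M^g+G^g\|_F^4+C\Theta^6mK'^2\prec(n+mR)^2.$$
This proves (12).

Finally, (10) applies to $\pm F$ with
$$\Psi=6\big(\theta^h\circ(H^h-H^g)+\Phi\circ H^g\big),\qquad\Lambda_{jk}=6\Theta^2(|X^h_{jk}|+|X^g_{jk}|).$$
By (4),
$$\|H^h-H^g\|_F\le2\|X^g\|\|X^h-X^g\|_F+\|X^h-X^g\|_F^2\prec n+mR.$$
Moreover $\sum\lambda_{jk}(X^f_{jk})^2\le K'(\Theta^2n+2\omega^2)\prec n^2$. So $\Gamma(\pm F)^{1/2}\prec n+mR$, and Lemma 4 gives
$$F-E_{\mathcal F}F\prec\sqrt m\,(n+mR).$$
Together with (9), this proves (2). $\square$

### 4.3. Proof of Theorem 2

**Lemma 6.** *Let Assumption 1 hold, and fix a deterministic partition of the nodes into boundedly many classes. The sum of $W_{ij}W_{jk}W_{ki}$ over classes of sizes $x,y,z$ is $O_p(\sqrt{xyz\rho^3})$. Moreover, uniformly over matrices $\vartheta,\Delta$ that are constant on cells and satisfy $|\vartheta_e|\le C$,*
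$$\operatorname{tr}(\vartheta\circ(W+\Delta))^3=\operatorname{tr}(\vartheta\circ W)^3+\operatorname{tr}(\vartheta\circ\Delta)^3+O_p\big(\rho\sqrt n\|\Delta\|_F+\sqrt\rho\|\Delta\|_F^2\big).$$

*Proof.* Over distinct $i,j,k$ in the three classes, the sums of $W_{ij}W_{jk}W_{ki}$, $W_{jk}W_{ki}$ and $W_{ij}$ have second moments $O(xyz\rho^3)$, $O(xyz\rho^2)$ and $O(xyz^2\rho)$. There are boundedly many such sums. Expand the cube and use $|\Delta_{ij}|\sqrt{xy}\le2\|\Delta\|_F$. $\square$

Put $\ell=\log n$ and $\mu=d^3/n$. We first derive an expansion that is valid whenever
$$m\le m_*\ell,\qquad\epsilon^2d^{3/2}\to0.\tag{13}$$
For a symmetric $K\times K$ matrix $b$, let
$$\Sigma(h,b)=\sum_t\prod_{ij\in t}\frac{\sqrt\rho\,(A_{ij}-b_{h_ih_j})}{\sigma(b_{h_ih_j})}.$$
Then $\hat T(h)=\sqrt6\,d^{-3/2}\Sigma(h,\hat B^h)$ and $T=\sqrt6\,d^{-3/2}\Sigma(g,B)$.

Let $\bar A_{ij}=A_{ij}+\rho$. By Chernoff and union bounds, with probability tending to one,
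$$\sum_j\bar A_{ij}\le Cd,\qquad\sum_k\bar A_{ik}\bar A_{jk}\le C(n\rho^2+\ell),\qquad\sum_{i,j\in S}\bar A_{ij}\le C(m^2\rho+m\ell)\tag{14}$$
for all $i$, all $i\ne j$, and all $|S|\le m$, respectively. The first bound shows that every entry of $\hat B^h-B$, for every $h\in\mathcal H_m$, has modulus at most $\rho\eta$, where $\eta=O_p(\epsilon+(nd)^{-1/2})$. In particular $\eta\sqrt d=o_p(1)$.

All estimates below are uniform over $b$ within $\rho\eta$ of $B$. The weights $\sqrt\rho/\sigma(b_{ac})$ are bounded and vary by $O(\eta)$. Lemma 6, with $\|\Delta\|_F\le d\eta$, gives
$$\Sigma(g,b)-\Sigma(g,B)=O_p(\eta d^{3/2}+\eta^2d^2+\eta^3d^3)=o_p(d^{3/2}).\tag{15}$$

Let $\xi_{ia}(b)$ be the change in $\Sigma(g,b)$ when node $i$ alone is given label $a$. With $S=\{i:h_i\ne g_i\}$, we have
$$\Sigma(h,b)-\Sigma(g,b)=\sum_{i\in S}\xi_{ih_i}(b)+O(I(S)),\qquad I(S)=\sum_{i,j\in S}\sum_k\bar A_{ij}\bar A_{jk}\bar A_{ki},\tag{16}$$
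because the first sum accounts exactly for all triangles with at most one node in $S$.

Consider the sums $\sum x_jy_kW_{jk}$, where $j$ and $k$ range over two communities and differ from $i$, and where each of $x,y$ is either row $i$ of $A$ or the constant vector $\rho$. Let $\zeta_i$ be their largest modulus. Given row $i$, with degree at most $Cd$, each sum has independent bounded terms and variance at most $C\rho d^2=C\mu$. Bernstein's inequality gives
$$\max_i\zeta_i=O_p(\sqrt{\mu\ell}+\ell)=O_p(\ell d^{3/2}/m_*).\tag{17}$$
Expand $\xi_{ia}(b)$, writing $A_{jk}-b_{g_jg_k}=W_{jk}+O(\rho\eta)$ on the pair opposite to $i$. This gives
$$|\xi_{ia}(B)|\le C\zeta_i,\qquad|\xi_{ia}(b)-\xi_{ia}(B)|\le C\eta(\zeta_i+\mu).$$
Under (13) we have $\eta=O_p(\ell/\sqrt n)$, and so
$$d^{-3/2}m\eta\big(\max_i\zeta_i+\mu\big)=O_p\big(\eta\ell^2+\epsilon^2d^{3/2}+\epsilon\sqrt d\big)=o_p(1).$$
Combining this with (15) and (16), uniformly over $\mathcal H_m$,
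$$\hat T(h)-T=\sqrt6\,d^{-3/2}\Big\{\sum_{i\in S}\xi_{ih_i}(B)+O(I(S))\Big\}+o_p(1).\tag{18}$$

Now let $m=o(m_*/\ell^2)$. By (17), the sum in (18) contributes $O_p(\ell m/m_*)=o_p(1)$. By (14),
$$\frac{I(S)}{d^{3/2}}\le C\Big(\epsilon^2d^{3/2}+\frac{m^2\ell}{n\sqrt d}+\frac{m\ell\sqrt d}n+\frac{m\ell^2}{d^{3/2}}\Big)\to0 .$$
Lemma 1 finishes the proof. $\square$

### 4.4. Proofs of Theorem 3 and Corollary 1

We use Theorem 1.1 of [14] in the following form. If $A'$ is obtained by deleting the edges at any set of at most $10n/d$ nodes, and all degrees in $A'$ are at most $2d$, then
$$\|A'-P\|=O_p(\sqrt d).\tag{19}$$
The set may depend on $A$. By Chernoff's bound, a given degree exceeds $2d$ with probability at most $e^{-d/3}$.

*Proof of Theorem 3.* Let $m\ge1$ and $\epsilon R^{3/4}\to0$. Eventually
$$R\le\epsilon^{-4/3},\qquad R\le Cd,\qquad n\delta\le\sqrt{Rd}.\tag{20}$$
Call the indicator of a true community *large*, and the indicator of any set of at most $m$ nodes *small*. Let $H$ be $W^2$ with its diagonal deleted. For $k=0,1,2$, let $w_k$ and $u_k$ be the maxima of $|x^\top Wy|$ and $|x^\top Hy|$ when $k$ of the vectors $x,y$ are small and the others are large. We claim that
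$$w_0+w_1=O_p(n\sqrt{\epsilon d}),\qquad w_2=O_p\big(n\sqrt{\epsilon^3dL}+n\epsilon L\big),\tag{21}$$
$$u_0+u_1+u_2=O_p\big(nd\epsilon^{3/4}+n\big).\tag{22}$$

For large $x,y$ we have $E(x^\top Wy)^2\le Cnd$ and $E\|Wy\|^2\le nd$. These bound $w_0$ and, by Cauchy–Schwarz, $w_1$. Bernstein's inequality and a union over at most $e^{2mL}$ pairs of sets bound $w_2$.

Next, $E(x^\top Hy)^2\le Cnd^2$ for large $x,y$, so $u_0=O_p(d\sqrt n)$. Given row $i$, the variable $(Hy)_i$ is a sum of independent bounded centred terms with variance $v\le Cd\sum_kW_{ik}^2$. Hence $E(Hy)_i^4\le CE(v^2+v)\le Cd^4$. Hölder's inequality gives $u_1=O_p(m^{3/4}n^{1/4}d)$.

For $u_2$, form $A'$ by deleting the edges at nodes of degree above $2d$. Let $D_*$ be the sum of the squared degrees of these nodes, so that $ED_*\le Cn$. The other nodes lose at most $2d$ edges each, which gives $\|(A-A')\mathbf 1\|^2\le2D_*$. By (19), $\|Wx\|^2=O_p(md+n)$ uniformly over small $x$. The deleted diagonal of $W^2$ contributes at most $3md+D_*$ to $|x^\top Hy|$. This proves (22).

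Now take $h\in\mathcal H_m$, with error set $S$, and put $\Delta=P-\hat P^h$. All bounds below are uniform in $h$. The indicator of an atom inside $S$ is small. That of an atom outside $S$ is a large vector minus a small one. Hence (21) gives
$$\max_{a,b}|\hat B^h_{ab}-B_{ab}|=O_p\big(\epsilon\delta+\sqrt{\epsilon d}/n\big)=o_p(\rho).$$
So the ratio of the denominators of $\hat U(h)$ and $U$ tends to one in probability. In units of $\sqrt d/n$, the entries of $\Delta$ are $O_p(\sqrt R)$ on pairs meeting $S$. On other pairs they are $O_p(a_0)$, where $a_0=\epsilon\sqrt R+\sqrt\epsilon\to0$.

The numerators differ by $\operatorname{tr}\Delta^3+3\operatorname{tr}(H\Delta)+3\operatorname{tr}(W\Delta^2)$. Counting triangles by their number of nodes in $S$ gives
$$d^{-3/2}\operatorname{tr}\Delta^3=O_p(a_0^3+\epsilon Ra_0+\epsilon^2R^{3/2}).$$
The matrix $\Delta$ is constant on each of the boundedly many fine cells, so (22) gives
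$$d^{-3/2}\operatorname{tr}(H\Delta)=O_p\big(\sqrt R\,(\epsilon^{3/4}+1/d)\big).$$
Off the diagonal, $\Delta^2$ is also constant on fine cells. In units of $d/n$, its entries are $O_p(R)$ when both nodes lie in $S$, and $O_p(1+\epsilon R)$ otherwise. Thus
$$d^{-3/2}\operatorname{tr}(W\Delta^2)=O_p\Big(\frac{(1+\epsilon R)(w_0+w_1)+Rw_2}{n\sqrt d}\Big)=O_p\Big(\sqrt\epsilon+\epsilon^{3/2}R\sqrt L+\frac{\epsilon RL}{\sqrt d}\Big).$$
All three bounds tend to zero, by (20) and $\epsilon R^{3/4}\to0$. Lemma 1 applies. $\square$

*Proof of Corollary 1.* With probability tending to one, $c_0d/2\le\bar d\le2d$. By Markov's inequality, at most $n/\bar d^{\,2}$ nodes have degree above $2d$, again with probability tending to one. So (19) holds for the matrix $A'$ in Algorithm 1.

Let $P^\circ$ be $P$ with diagonal entries $B_{g_ig_i}$. It has rank $K$, and its least nonzero singular value satisfies $s_K\ge cn\delta$. By Lemmas 5.1 and 5.3 of [16], step 2 misclassifies $O(n\|A'-P^\circ\|^2/s_K^2)$ nodes whenever this quantity is $o(n)$. Hence
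$$\operatorname{err}(\hat g)=O_p(\rho/\delta^2)=O_p(n/R)=o_p(nR^{-3/4}).$$
Apply Theorem 3, or Theorem 1 in the dense case. $\square$

### 4.5. Proof of Theorem 4

*(a)* Let $v_i=\pm1$ encode $h_i$. Let $s_i=-1$ on the error set $S$ and $s_i=1$ elsewhere. Then
$$P_{ij}=\rho-\tfrac\delta2+\tfrac\delta2v_iv_js_is_j.$$
The average of $s_is_j$ on each $h$-cell is $(1-2\epsilon)^2+O(1/n)$. The sampling error in $\hat B^h$ is $O_p(\sqrt\rho/n)=o_p(\epsilon\delta)$. So $\Delta=P-\hat P^h$ satisfies
$$v_iv_j\Delta_{ij}=\begin{cases}(2+o_p(1))\,\epsilon\delta,&s_i=s_j,\\-(1+o_p(1))\,\delta,&s_i\ne s_j.\end{cases}$$

The signs $v_i$ cancel around a triangle. There are $(3+o(1))\epsilon n^3$ ordered triples with exactly one node in $S$, and each has $\Delta_t=(2+o_p(1))\epsilon\delta^3$. Asymptotically a quarter of them lie within one $h$-community. The other triples contribute $O_p(\epsilon^3n^3\delta^3)$. Therefore
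$$\operatorname{tr}\Delta^3=(6+o_p(1))\epsilon^2n^3\delta^3,\qquad\operatorname{tr}(\theta^h\circ\Delta)^3=(1+o_p(1))\frac{\sigma_1^{-3}+3\sigma_1^{-1}\sigma_2^{-2}}4\operatorname{tr}\Delta^3.$$
Similarly, $\operatorname{tr}(\hat\Omega^h)^3=(1+o_p(1))n^3(\sigma_1^6+3\sigma_1^2\sigma_2^4)/4$.

Apply Lemma 6 to the four atoms, with $\vartheta=\sqrt\rho\,\theta^h$ for $\hat T$ and $\vartheta_e=1$ for $\hat U$. Since $\|\Delta\|_F^2=O_p(\epsilon Rd)$, the remainder divided by $d^{3/2}$ is
$$O_p\big(\sqrt{\epsilon R/n}+\epsilon R/\sqrt n\big)=o_p(1).$$
In $\operatorname{tr}(\vartheta\circ W)^3$ and in its oracle version, the triples meeting $S$ contribute $O_p(\sqrt\epsilon\,d^{3/2})$. On the other triples the two sets of weights agree up to $o_p(1)$. Both expansions follow.

*(b)* We may pass to a subsequence, and we may decrease $m$ so that $m/m_*\to\infty$ as slowly as needed. If $d/n^{2/3}$ is bounded below, then $m_*\asymp nR^{-3/4}$ and part (a) applies.

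So assume $d=o(n^{2/3})$. Then $m_*=d^{3/2}/\max(1,\sqrt\mu)$, and we may assume (13). Let $\xi_i$ be the change in $\Sigma(g,B)$ when label $i$ is flipped. We claim that, with probability bounded away from zero,
$$\#\{i:|\xi_i|\ge cd^{3/2}/m_*\}\ge cm_*^2.\tag{23}$$
Here constants may depend on the subsequence.

Suppose first that $\mu$ is bounded below. Given row $i$, we have $\xi_i=\sum_{j<k}c_{jk}W_{jk}$ with $|c_{jk}|\le C\bar A_{ij}\bar A_{ik}$. If $j$ and $k$ are neighbours of $i$ in its own community, then
$$c_{jk}=\frac{\rho^{3/2}}{\sigma_1}\Big(\frac1{\rho-\delta}-\frac1\rho\Big)\ge c .$$
With probability tending to one, the conditional variance therefore has order $\mu$ and the conditional fourth moment is $O(\mu^2+\mu)$. The Paley–Zygmund inequality gives $\Pr(|\xi_i|\ge c\sqrt\mu)\ge c$. The count in (23) is at most $n$ and has mean at least $cn$, which proves (23).

Suppose next that $\mu\to0$. Let $t_i$ count the triangles of the observed graph through $i$. Let $t_i'$ count those whose other two nodes lie in the community of $i$, and $t_i''$ those whose other two nodes lie in the opposite community. By the first bound in (14),
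$$\xi_i=\kappa(t_i'-t_i'')+O(\mu),\qquad\kappa=\rho^{3/2}\sigma_1^{-1}(\sigma_2^{-2}-\sigma_1^{-2})\asymp1 .$$
At least $\sum_it_i'-\sum_it_i(t_i-1)$ nodes have $t_i=t_i'=1$. The first sum has mean of order $d^3$ and variance $O(d^3+n^4\rho^5)=O(d^3)$. The second has mean $O(n\mu^2+n^4\rho^5)=o(d^3)$. Since $m_*^2=d^3$, (23) follows.

On the event (23), at least half of the counted $\xi_i$ have the same sign. Choose $S$ uniformly among the $m$-subsets of those nodes, and flip their labels to obtain $\hat g$. Off this event put $\hat g=g$. On the event,
$$d^{-3/2}\Big|\sum_{i\in S}\xi_i\Big|\ge c\,m/m_*\to\infty.$$
Each pair is selected with conditional probability at most $Cm^2/m_*^4$, and $E\operatorname{tr}\bar A^3\le Cd^3$. Hence
$$d^{-3/2}I(S)=O_p\big((m/m_*)^2\max\{d^{-3/2},\,d^{3/2}/n\}\big)=o_p(1)$$
when $m/m_*$ grows slowly enough. By (18) and Lemma 1, $\hat T(\hat g)$ is not tight. $\square$

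## 5. Conclusion

The normal limit of the cubic spectral statistic does not require exact recovery. Label errors create a shift of order $(m/n)^2R^{3/2}$, and this determines the tolerance in dense networks. In sparse networks the entrywise variance weights impose two further limits, both of which pooling removes.

Our results concern the null distribution and make no claim about power. We have not shown that the term $K^2$ in $R$ is necessary, and a factor $\log^2n$ separates Theorems 2 and 4(b). Sparse networks with growing $K$ and degree-corrected models also remain open.
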